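# Private Broadcasting to Many Clients: a Phase Transition at $m\log m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index code reveals information about the requests and side information of the clients it was designed for. We study how the number of clients limits the bandwidth that this leakage can buy. There are $m$ messages and $n$ independent clients, each with a uniformly random set of $s=\lfloor cm\rfloor$ messages and a uniformly random new request, where $c\in(0,1)$ is fixed. Leakage is the mutual information between the code and a client's (request, side information) pair. An MDS code leaks nothing and uses $m-s$ transmissions. We show that, for any fixed positive leakage budget, it is asymptotically optimal in expected length if and only if $n/(m\log m)\to\infty$. The converse covers nonlinear codes over all finite alphabets.

We then locate the transition exactly at a sequence of operating points. For a fixed integer $\ell\ge2$ and $n/m\to\infty$, an expected length of $(1-c^\ell)m/\ell$ asymptotically requires $(\ell-1)\log(1/c)$ bits of leakage. If $n$ is below $m\log m/(\ell\log(1/c))$ by a constant factor, binary linear codes attain this bound, even when all other clients collude. If $n$ is above that value by a constant factor, no scheme attains it.

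## I. Introduction

Suppose that a server stores $m$ messages, and that each of its clients holds a random half of them and wants one more. The server can broadcast $m/2$ symbols of a Maximum Distance Separable (MDS) code. This satisfies every possible client, so the code says nothing about the actual ones.

Index coding [2] saves transmissions by adapting the code to the clients. For instance, the server can pair up the messages so that each client holds the partner of her request. A client already knows about a quarter of the $m/2$ pair sums, so about $3m/8$ random combinations of the sums suffice. The saving has a price. Whoever learns the pairing can rule out half of the possible (request, side information) pairs of each client.

Karmoose, Song, Cardone and Fragouli [1] identified this privacy risk and asked how much privacy is possible with a given number of transmissions. They formulated the problem for $n$ independent clients and evaluated a scheme for a single requesting client. This paper treats many clients. We ask: how many clients can a code be adapted to, while leaking only a few bits about each of them?

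We work in the model of [1], with side information sets containing a fixed fraction $c$ of the messages, and we average both length and leakage over the instance. Our contributions are the following.

1) We give an attack on all codes, linear or not. Suppose $n/(m\log m)\to\infty$. With high probability, every code that satisfies the clients and beats the MDS length by a constant factor lets an observer recognize a constant fraction of them, with vanishing false alarm probability (Theorem III.3).

2) We design binary linear schemes for $n=O(m\log m)$ clients, and bound their leakage against a coalition of all other clients (Theorem IV.1).

3) We deduce that a fixed positive leakage budget gives no asymptotic gain over perfect privacy exactly when $n/(m\log m)\to\infty$ (Theorem V.1).

4) For every fixed $\ell\ge2$ and $n/m\to\infty$, we find the sharp threshold on $n$ for attaining the least possible leakage at length $(1-c^\ell)m/\ell$ (Theorem V.2). In the example above, $3m/8$ transmissions with one bit of leakage are possible up to $\frac12m\log m$ clients and impossible beyond, to first order.

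**Related Work.** The schemes of [3] improve privacy by showing each client only part of the encoding matrix. We keep the code public, as in [1]. Kadhe et al. [4] studied single-server private information retrieval with side information. They showed that $m-s$ transmissions are needed to hide a user's request and side information perfectly, and they used sums over a partition to hide the request alone. Later variants allow several requests with a common side information set [5], or some leakage for a single user [6]. We know of no earlier converse for the model of [1] that exhibits a threshold in the number of clients.

Golovnev, Regev and Weinstein [7] bounded the length of scalar linear index codes on random graphs by counting sparse matrices. Codes over unbounded alphabets cannot be counted in this way, so we count approximations to their decodable sets. Our attack is similar in spirit to tracing attacks on released statistics [8].

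Our proofs use several known ideas:

- Lemma III.1 is a form of the area theorem [9], which was combined with the analysis of Boolean functions in [10].
- Lemma III.2 is a quantitative one-sided version of Friedgut's junta theorem [11]. A qualitative version for product measures is due to Lifshitz [12, Theorem 2.5], who also uses the one-sided noise that appears in our proof.
- The sharp thresholds use the isoperimetric stability theorem of Ellis, Keller and Lifshitz [13].
- Our matrices are block-MDS matrices from [1], compressed as in local-coloring index codes [14].
- Boosting a second moment bound by concentration goes back to Frieze [15].

**Paper Organization.** Section II gives the model. Section III proves the limit on the number of clients. Section IV constructs the scheme, and Section V derives the thresholds. Section VI concludes. The longer proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$. The symbol $\log$ is the base-2 logarithm, and $H_2$ is the binary entropy. A family of sets is *increasing* if it is closed under taking supersets. The measure $\mu_p$ includes each element of a ground set independently with probability $p$, and $\mathbb E_p$ is the expectation under $\mu_p$. For a set function $f$, let $\partial_jf(\mathcal S)=f(\mathcal S\cup\{j\})-f(\mathcal S\setminus\{j\})$. We use the Margulis–Russo formula $\frac{d}{dp}\mathbb E_pf=\sum_j\mathbb E_p\partial_jf$. Limits are taken as $m\to\infty$, and implied constants may depend on the fixed parameters.

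## II. Setup

Fix $c\in(0,1)$, and put $s=\lfloor cm\rfloor$ and $\lambda=\log(1/c)$. Client $i\in[n]$ has a request $Q_i$ and a side information set $S_i$. The pairs $Z_i=(Q_i,S_i)$ are independent and uniform on
$$\Omega=\{(q,\mathcal S):\ \mathcal S\subseteq[m],\ |\mathcal S|=s,\ q\in[m]\setminus\mathcal S\}.$$
The *density* of a subset of $\Omega$ is its probability under this distribution.

**Server Model.** A *code* is any map $A:\Sigma^m\to\mathcal Y$, where $\Sigma$ and $\mathcal Y$ are finite and $|\Sigma|\ge2$. Its length is $T(A)=\log|\mathcal Y|/\log|\Sigma|$. A $T\times m$ encoding matrix over a finite field is thus a code of length $T$. Vector linear and nonlinear codes are also included.

**Definition II.1.** A pair $(q,\mathcal S)$, with $\mathcal S\subseteq[m]\setminus\{q\}$ of any size, is *decodable* in $A$ if $b_q$ is a function of $A(\mathbf b)$ and $\mathbf b_{\mathcal S}$ on $\Sigma^m$. The code *satisfies* a client if her pair is decodable.

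As in [1], a *scheme* consists of a transmission space, which is a countable set of codes, and a transmission strategy. The strategy sees $Z_{[n]}$ and draws a code that satisfies all the clients.

The cost of a scheme is $\bar T=\mathbb E\,T(A)$. The worst-case length would be uninformative, since $m-s$ clients with the same side information and distinct requests already force $T(A)\ge m-s$.

**Adversary Model.** The eavesdropper knows the scheme, learns $A$, and is computationally unbounded. In our converses she knows no client's pair. Our schemes protect each client against an eavesdropper who knows the pairs of all the others.

**Privacy Metric.** The two corresponding leakages are
$$\mathsf L=\frac1n\sum_{i=1}^nI(Z_i;A),\qquad \mathsf L^{\rm col}=\max_iI(Z_i;A\mid Z_{[n]\setminus\{i\}}).$$
In [1] the eavesdropper is client $n$. The joint divergence metric of [1], averaged over her observations, equals $I(Z_i;A\mid Z_n)$. By independence, this lies between $I(Z_i;A)$ and $\mathsf L^{\rm col}$. An MDS code over a large field has $\bar T=m-s$ and $\mathsf L=\mathsf L^{\rm col}=0$.

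We use two standard inequalities. For distributions $P,R$ and an event $\mathcal E$, data processing gives
$$D_{\rm KL}(P\|R)\ge P(\mathcal E)\log\frac1{R(\mathcal E)}-H_2(P(\mathcal E)).\tag{1}$$
Next, let $Z=(Q,S)$ denote the pair of a client chosen uniformly and independently of everything else. For any function $X$ of $A$, convexity and the independence of the clients give
$$I(Z;X)\le\frac1n\sum_iI(Z_i;X)\le\frac{H(X)}n.\tag{2}$$

## III. Limits on Protecting Many Clients

For a code $A$ and $q\in[m]$, let $\mathcal F_q$ be the family of sets $\mathcal S\subseteq[m]\setminus\{q\}$ for which $(q,\mathcal S)$ is decodable. This family is increasing. Let $\sigma$ be the uniform measure on the $s$-subsets of $[m]\setminus\{q\}$.

With $\mathbf b$ uniform on $\Sigma^m$, define
$$h(\mathcal S)=\frac{H(A(\mathbf b)\mid\mathbf b_{\mathcal S})}{\log|\Sigma|},\qquad a_q=-\partial_qh .$$

**Lemma III.1.** The function $a_q$ is increasing, takes values in $[0,1]$, and equals $1$ on $\mathcal F_q$. Moreover,
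$$\sum_{q=1}^m\int_0^1\mathbb E_pa_q\,dp\le T(A).$$

**Proof:** For $q\notin\mathcal S$, the independence of the messages gives
$$a_q(\mathcal S)=1-\frac{H(b_q\mid A(\mathbf b),\mathbf b_{\mathcal S})}{\log|\Sigma|}.$$
The first three claims follow. By the Margulis–Russo formula, the sum of the integrals is $h(\emptyset)-h([m])=h(\emptyset)\le T(A)$. ∎

The next lemma says that every increasing family is almost contained in a member of a short list. It is proved in Appendix A.

**Lemma III.2.** Fix $0<\delta\le(1-c)/4$. There is a constant $C_0$ such that the following holds for all large $m$, all $q$ and all $t\ge1$. There is a list $\Phi_q$ of families of $s$-subsets, with $\log|\Phi_q|\le2^{C_0t^2}\log m$, such that every increasing family $\mathcal F$ on $[m]\setminus\{q\}$ has some $\mathcal J\in\Phi_q$ with
$$\sigma(\mathcal F\setminus\mathcal J)\le2^{-t},\qquad \sigma(\mathcal J)\le\mu_{c+3\delta}(\mathcal F)+4\delta .$$

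By [1, Lemma III.3], the decodable pairs of a linear code of length $T$ have density at most $T/(m-s)$. A code chosen after seeing the clients can satisfy a larger fraction of them. We now show that, when the clients are numerous, it can do so only by singling them out.

**Theorem III.3.** Fix $\varepsilon\in(0,1)$. There is a constant $C$ such that the following holds for all large $m$ and all $t\ge1$. Each code $A$ determines a set $\mathcal W_t(A)\subseteq\Omega$ of density at most $2^{-t}$. If $n\ge2^{Ct^2}m\log m$, then with probability at least $1-2^{-m}$ over the clients, every code $A$ satisfies at most
$$\Big(\frac{T(A)}{m-s}+\varepsilon\Big)n$$
clients whose pairs lie outside $\mathcal W_t(A)$.

**Proof:** Let $\delta=\varepsilon(1-c)/16$. For each $q$, choose $\mathcal J_q\in\Phi_q$ for $\mathcal F_q$ as in Lemma III.2. Put
$$\mathcal J(A)=\{(q,\mathcal S)\in\Omega:\mathcal S\in\mathcal J_q\},\qquad \mathcal W_t(A)=\{(q,\mathcal S)\in\Omega:\mathcal S\in\mathcal F_q\setminus\mathcal J_q\}.$$
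The set $\mathcal W_t(A)$ has density at most $2^{-t}$. Every satisfied client outside it lies in $\mathcal J(A)$.

We may assume that $x=T(A)/(m-s)\le1$. Since $\mu_p(\mathcal F_q)$ increases with $p$, Lemma III.1 gives, for large $m$,
$$\frac1m\sum_q\mu_{c+3\delta}(\mathcal F_q)\le\frac{T(A)}{(1-c-3\delta)m}\le x\,\frac{1-c+\delta}{1-c-3\delta}\le x+\frac\varepsilon2 .$$
Hence $\mathcal J(A)$ has density at most $x+\varepsilon/2+4\delta$.

As $A$ ranges over all codes, $\mathcal J(A)$ takes at most $\prod_q|\Phi_q|$ values. For each value, the fraction of clients in it exceeds its density by more than $\delta$ with probability at most $e^{-2\delta^2n}$, by Hoeffding's inequality. Since $\log\prod_q|\Phi_q|\le2^{C_0t^2}m\log m$, the union bound is at most $2^{-m}$ when $C$ is large. Finally, $\varepsilon/2+5\delta\le\varepsilon$. ∎

The attack is to test whether a candidate pair lies in $\mathcal W_t(A)$. An independent outsider passes this test with probability at most $2^{-t}$. If $A$ satisfies all the clients, at least a fraction $1-T(A)/(m-s)-\varepsilon$ of them pass it.

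**Corollary III.4.** Fix $\varepsilon\in(0,1/3)$. There is a constant $C'$ such that, for large $m$, every scheme with $\bar T\le(1-3\varepsilon)(m-s)$ has
$$n\le2^{C'(1+\mathsf L)^2}\,m\log m .$$

**Proof:** Put $t=(\mathsf L+2)/\varepsilon$, and suppose that $n\ge2^{Ct^2}m\log m$. Averaging Theorem III.3 gives
$$\Pr[Z\in\mathcal W_t(A)]\ge1-\frac{\bar T}{m-s}-\varepsilon-2^{-m}\ge\varepsilon .$$
Under the product of the marginals of $Z$ and $A$, this event has probability at most $2^{-t}$. By (1) and (2), $\mathsf L\ge\varepsilon t-1=\mathsf L+1$, a contradiction. Hence $n<2^{Ct^2}m\log m$. ∎

## IV. Design of a Transmission Scheme

Fix $\ell\ge2$ and $r\in\{1,\ell-1\}$. Let $\mathbf A_b$ be the binary $r\times\ell$ matrix that equals the all-one row if $r=1$, and $[\,\mathbf I\mid\mathbf 1\,]$ if $r=\ell-1$. Any $r$ columns of $\mathbf A_b$ are linearly independent. Put $M=\ell\lfloor m/\ell\rfloor$.

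The matrices of our transmission space are built in three steps.

i) Take a partition $\Pi$ of $[M]$ into blocks of size $\ell$. Let $\mathbf B_\Pi$ be the $(rM/\ell)\times m$ matrix that applies one copy of $\mathbf A_b$ to each block.

ii) Multiply $\mathbf B_\Pi$ on the left by a uniformly random binary matrix $\mathbf G$.

iii) Append one uncoded row for each message requested by a client whom $\mathbf G\mathbf B_\Pi$ does not satisfy.

A block $\mathcal B\ni q$ *serves* $(q,\mathcal S)$ if $|\mathcal B\setminus\mathcal S|\le r$. In that case $(q,\mathcal S)$ is decodable in $\mathbf B_\Pi$. Our transmission strategy first adds simulated clients. It then draws $\Pi$ uniformly from the partitions that serve the requesters of almost all messages.

Three kinds of constants describe the performance. Draw $\mathcal S\subseteq[m]\setminus\{q\}$ from $\mu_c$.

- $\pi$ is the probability that a given block containing $q$ serves $(q,\mathcal S)$.
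- $\omega_j\pi^2$ is the probability that two given $\ell$-sets containing $q$, with $j$ common elements, both serve $(q,\mathcal S)$.
- $\tau=\frac1\ell\,\mathbb E\min\{r,\mathrm{Bin}(\ell,1-c)\}$.

Direct calculation gives the following values.

| | $\tau$ | $\pi$ | $\omega_j$ |
|---|---|---|---|
| $r=1$ | $(1-c^\ell)/\ell$ | $c^{\ell-1}$ | $c^{-(j-1)}$ |
| $r=\ell-1$ | $1-c-(1-c)^\ell/\ell$ | $1-(1-c)^{\ell-1}$ | at most $1/\pi$ |

The following theorem is proved in Appendix B.

**Theorem IV.1.** Fix $\alpha>0$ such that
$$j\alpha\log\omega_j<j-1\qquad\text{for }2\le j\le\ell.\tag{3}$$
For $n\le\alpha m\log m$ there are binary linear schemes with
$$\bar T\le(\tau+o(1))m,\qquad \mathsf L^{\rm col}\le\log(1/\pi)+o(1).$$
Moreover, $I(Q_i;A\mid Z_{[n]\setminus\{i\}})=o(1)$ and $I(S_i;A\mid Z_{[n]\setminus\{i\}})=o(1)$ for every $i$.

Thus the request and the side information are each asymptotically hidden. Only the relation between them leaks.

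## V. Thresholds on the Number of Clients

Let $T^*(m,n,L)$ be the infimum of $\bar T$ over all schemes with $\mathsf L\le L$.

**Theorem V.1.** Fix $c\in(0,1)$ and $L>0$, and let $n=n(m)$. Then
$$\frac{T^*(m,n,L)}{m-s}\to1\quad\text{if and only if}\quad\frac{n}{m\log m}\to\infty .$$
The same holds with $\mathsf L^{\rm col}$ in place of $\mathsf L$.

**Proof:** The MDS code and Corollary III.4 give the "if" part.

If $n/(m\log m)$ does not tend to infinity, then $n\le\alpha m\log m$ for some $\alpha$ and infinitely many $m$. Take $r=\ell-1$, with $\ell$ so large that $\log(1/\pi)<\min\{L,1/(2\alpha)\}$. Then (3) holds. For the large $m$ in this subsequence, Theorem IV.1 gives $\mathsf L\le\mathsf L^{\rm col}\le L$ and
$$\bar T\le\Big(1-c-\frac{(1-c)^\ell}{\ell}+o(1)\Big)m.\qquad∎$$

Within the range $n=\Theta(m\log m)$, individual operating points are lost at sharp thresholds. Put
$$\tau_\ell=\frac{1-c^\ell}\ell,\qquad L_\ell=(\ell-1)\lambda,\qquad\alpha_\ell=\frac1{\ell\lambda}.$$

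**Theorem V.2.** Fix $c\in(0,1)$ and an integer $\ell\ge2$. Suppose that $n/m\to\infty$ and $n/(m\log m)\to\alpha\in[0,\infty]$.

i) Every sequence of schemes with $\bar T\le(\tau_\ell+o(1))m$ has $\mathsf L\ge L_\ell-o(1)$.

ii) If $\alpha<\alpha_\ell$, there are binary linear schemes with $\bar T\le(\tau_\ell+o(1))m$ and $\mathsf L^{\rm col}\le L_\ell+o(1)$.

iii) If $\alpha>\alpha_\ell$, there is $\xi>0$ such that, for large $m$, no scheme has both $\bar T\le(\tau_\ell+\xi)m$ and $\mathsf L\le L_\ell+\xi$.

Part ii) follows from Theorem IV.1 with $r=1$, for which (3) reads $\alpha<\alpha_\ell$. Parts i) and iii) are proved in Appendix C.

The proof of iii) shows that a code meeting the bound in i), even a nonlinear one, determines a partition of almost all messages into blocks of size $\ell$. Such a partition carries at most $(1-1/\ell+o(1))m\log m$ bits, and it must contain about $L_\ell$ bits on each client.

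**Example.** For $c=1/2$, the first three operating points are as follows.

| $\ell$ | Transmissions | Leakage per client | Threshold on $n$ |
|---|---|---|---|
| 2 | $3m/8$ | 1 bit | $\frac12m\log m$ |
| 3 | $7m/24$ | 2 bits | $\frac13m\log m$ |
| 4 | $15m/64$ | 3 bits | $\frac14m\log m$ |

## VI. Conclusion

For independent uniform clients who hold a fixed fraction of the messages, bounded leakage can save a constant fraction of the expected bandwidth only for $O(m\log m)$ clients. Neither long messages nor nonlinear coding extend this range. For each fixed $\ell$, binary linear codes reach the exact threshold for the point $(\tau_\ell,L_\ell)$.

Three questions remain open. We have not determined the trade-off for finite $\alpha>\alpha_\ell$. We do not know whether the square in Corollary III.4 is needed. Finally, our converses do not exclude savings for much larger $n$ when the leakage is unbounded.

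## Appendix A

We prove Lemma III.2. Let $f$ be the indicator of $\mathcal F$, and put $p_0=c+\delta$. By the mean value theorem and the Margulis–Russo formula, there is $p\in[c+2\delta,c+3\delta]$ at which the influences $\mathrm{Inf}_j=\mathbb E_p\partial_jf$ satisfy
$$\sum_j\mathrm{Inf}_j\le1/\delta .$$

**Smoothing.** Given $\mathcal S$, add each missing element independently with probability $(p-p_0)/(1-p_0)$. Let $g(\mathcal S)$ be the probability that the resulting set lies in $\mathcal F$. Then $0\le g\le1$, $g=1$ on $\mathcal F$, and $\mathbb E_{p_0}g=\mu_p(\mathcal F)$.

Identify sets with their indicator vectors $x$. The functions
$$\chi^p_{\mathcal X}=\prod_{j\in\mathcal X}\frac{x_j-p}{\sqrt{p(1-p)}}$$
form an orthonormal basis under $\mu_p$. Write $f=\sum_{\mathcal X}\hat f(\mathcal X)\chi^p_{\mathcal X}$. The enlarged vector $x'$ satisfies $\mathbb E[x_j'-p\mid x]=\frac{1-p}{1-p_0}(x_j-p_0)$. Therefore
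$$g=\sum_{\mathcal X}\rho^{|\mathcal X|}\hat f(\mathcal X)\chi^{p_0}_{\mathcal X},\qquad\rho^2=\frac{p_0(1-p)}{p(1-p_0)}\le1-\delta .\tag{4}$$

Let $\mathrm T_\rho$ be the operator that multiplies $\chi^p_{\mathcal X}$ by $\rho^{|\mathcal X|}$. The general hypercontractivity theorem [16, Chapter 10] states that, under $\mu_p$,
$$\|\mathrm T_\rho\phi\|_2\le\|\phi\|_{\kappa/(\kappa-1)}\quad\text{if }\kappa>2\text{ and }\rho\le(\kappa-1)^{-1/2}\min\{p,1-p\}^{1/2-1/\kappa}.$$
This condition holds for some $\kappa>2$ that depends only on $c$ and $\delta$. Put $\gamma=1-2/\kappa$. We apply the theorem to the $\{0,1\}$-valued function
$$\partial_jf=(p(1-p))^{-1/2}\sum_{\mathcal X\ni j}\hat f(\mathcal X)\chi^p_{\mathcal X\setminus\{j\}}$$
and obtain
$$\sum_{\mathcal X\ni j}\rho^{2|\mathcal X|}\hat f(\mathcal X)^2\le\|\mathrm T_\rho\partial_jf\|_2^2\le\mathrm{Inf}_j^{1+\gamma}.\tag{5}$$

**A short description of $g$.** Set
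$$\eta=2^{-t}\delta^3/6,\qquad\theta=(\delta\eta)^{1/\gamma},\qquad k=\lceil\delta^{-1}\ln(1/\eta)\rceil .$$
The set $\mathcal K=\{j:\mathrm{Inf}_j\ge\theta\}$ has size at most $K=1/(\delta\theta)=2^{O(t)}$.

Delete from (4) the terms with $\mathcal X\not\subseteq\mathcal K$. By (5), their squared norm is at most $\theta^\gamma/\delta=\eta$. Delete also the terms with $|\mathcal X|>k$, whose squared norm is at most $(1-\delta)^k\le\eta$.

At most $N_0=(K+1)^k=2^{O(t^2)}$ coefficients remain, all in $[-1,1]$. Round each to the nearest multiple of $\sqrt{\eta/N_0}$, and call the resulting function $\tilde g$. By orthogonality,
$$\mathbb E_{p_0}(g-\tilde g)^2\le3\eta .$$

The basis $\chi^{p_0}$ does not depend on $\mathcal F$. So the number of possible functions $\tilde g$ is at most $m^K(2\sqrt{N_0/\eta}+3)^{N_0}$. The logarithm of this number is $2^{O(t^2)}\log m$.

Let $\mathcal G=\{\mathcal S:\tilde g(\mathcal S)\ge1-\delta\}$. By Markov's inequality, $|g-\tilde g|>\delta$ on a set of $\mu_{p_0}$-measure at most $3\eta/\delta^2\le\delta$. Outside that set, $g=1$ implies membership in $\mathcal G$, and membership in $\mathcal G$ implies $g+2\delta\ge1$. Hence
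$$\mu_{p_0}(\mathcal F\setminus\mathcal G)\le3\eta/\delta^2,\qquad\mu_{p_0}(\mathcal G)\le\mu_p(\mathcal F)+3\delta .$$

**Passing to sets of size $s$.** Draw $S$ from $\sigma$, and independently draw a size from $\mathrm{Bin}(m-1,p_0)$. Add or remove uniformly random elements of $S$ to reach that size. The resulting set $S^+$ has law $\mu_{p_0}$. For large $m$, it contains $S$ with probability at least $1-\delta/2$, whatever $S$ is. Define
$$\mathcal J=\{\mathcal S:\ |\mathcal S|=s,\ \Pr[S^+\in\mathcal G\mid S=\mathcal S]\ge1-\delta\}.$$
This family is determined by $\tilde g$. Let $\Phi_q$ be the list of all families obtained in this way.

We have $\sigma(\mathcal J)\le\mu_{p_0}(\mathcal G)+\delta\le\mu_{c+3\delta}(\mathcal F)+4\delta$. If $S\in\mathcal F\setminus\mathcal J$, then $S^+\in\mathcal F\setminus\mathcal G$ with conditional probability at least $\delta/2$. Thus $\sigma(\mathcal F\setminus\mathcal J)\le6\eta/\delta^3=2^{-t}$. ∎

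## Appendix B

We prove Theorem IV.1. Choose $\alpha'>\alpha$ and $\gamma\in(0,1)$ such that
$$j\alpha'\log\omega_j<j-1-\gamma\qquad\text{for }2\le j\le\ell.$$
The server privately simulates independent clients until there are $N=\lceil\alpha'm\log m\rceil$ in all. It treats all $N$ clients alike.

Let $\pi_m$ and $\omega_{j,m}$ be defined like $\pi$ and $\omega_j$, with $\sigma$ in place of $\mu_c$. These quantities involve a bounded number of coordinates. So $\pi_m=\pi+O(1/m)$ and $\omega_{j,m}=\omega_j+O(1/m)$, where $\omega_1=1$.

**Counting partitions.** Let $d_q$ be the number of clients who request $q$, and put $d=N/m$. Call $q\in[M]$ *light* if $d_q\le d+d^{2/3}$. By Chebyshev's inequality, the expected number of messages that are not light is $o(m)$. A partition *fits* $q$ if the block of $q$ serves every client who requests $q$.

Condition on the requests. The estimates in this step are uniform in them. Let $X$ be the fraction of partitions that fit all light messages. Then $\mathbb EX\ge\pi_m^N$, and
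$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E_{\Pi,\Pi'}\prod_{q\text{ light}}\omega_{j(q),m}^{\,d_q}.$$
Here $\Pi$ and $\Pi'$ are independent uniform partitions. The *cell* of $q$ is the intersection of its two blocks, and $j(q)$ is the size of that cell.

Cells of size one together contribute a factor of at most $(1+O(1/m))^N=m^{O(1)}$. For large $m$, each cell of size $j\ge2$ contributes at most $m^{j-1-\gamma}$, by the choice of $\gamma$.

Fix $\Pi$. Consider $u$ disjoint sets of total size $v$, each of size at least two and each inside a block of $\Pi$. Generate $\Pi'$ by placing the $M$ messages at random in $M$ positions that are grouped into blocks. The probability that each of the $u$ sets lies inside a block of $\Pi'$ is at most
$$\frac{M^u\ell^v}{M(M-1)\cdots(M-v+1)}\le(e\ell)^vM^{u-v}.$$

Now sum over the possible collections of cells of size at least two. Each cell of size $j$ carries the weight $(e\ell)^jM^{1-j}m^{j-1-\gamma}=O(m^{-\gamma})$, and there are at most $2^\ell m$ candidate cells. Therefore
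$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le m^{O(1)}\big(1+O(m^{-\gamma})\big)^{2^\ell m}=\exp(O(m^{1-\gamma})).$$
By the Paley–Zygmund inequality, the event $\mathcal H=\{X\ge\pi_m^N/2\}$ has probability at least $\exp(-O(m^{1-\gamma}))$.

Group the side information sets by requested message. This gives $m$ independent coordinates. The bounded differences inequality [17], applied to the Hamming distance from $\mathcal H$, yields
$$\Pr[\mathcal H]\cdot\Pr[\text{distance from }\mathcal H\ge y]\le e^{-y^2/m}.$$
With $y=m^{1-\gamma/3}$, the distance is therefore less than $y$ with probability $1-o(1)$.

Call a partition *admissible* if it fits all but at most $y$ light messages. Whether a partition fits $q$ depends only on coordinate $q$. So, with probability $1-o(1)$, at least a fraction $\pi_m^N/2$ of all partitions are admissible.

**The strategy.** If this event occurs, draw $\Pi$ uniformly from the admissible partitions. Otherwise draw it uniformly from all partitions. In both cases, the conditional law of $\Pi$ has divergence at most $\log(2/\pi_m^N)$ from the uniform law. Hence
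$$I(Z_{[N]};\Pi)\le N\log(1/\pi_m)+1 .$$

Draw $\mathbf G$ independently, with $\lceil\tau m+2m^{3/4}\rceil$ rows. Let $\mathcal U$ be the set of messages sent uncoded in step iii) of Section IV. The code satisfies every client by construction, and it is a function of $\hat A=(\Pi,\mathbf G,\mathcal U)$. Since $H(\mathcal U)\le m=o(N)$,
$$I(Z_{[N]};\hat A)\le N(\log(1/\pi)+o(1)).\tag{6}$$

**Calculating $\bar T$.** For a partition $\Pi$ and a set $\mathcal S$, define
$$R=\sum_{\mathcal B\in\Pi}\min\{r,|\mathcal B\setminus\mathcal S|\},\qquad V=\sum_{\mathcal B\in\Pi:\,|\mathcal B\setminus\mathcal S|\le r}|\mathcal B\setminus\mathcal S| .$$
Thus $R$ is the rank of the columns of $\mathbf B_\Pi$ outside $\mathcal S$, and $V$ is the number of requests $q\notin\mathcal S$ that are served. Call $\mathcal S$ *typical* for $\Pi$ if
$$R\le\tau m+m^{3/4}\quad\text{and}\quad V\le(1-c)\pi m+m^{3/4}.$$

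Under $\mu_{s/m}$ on $[m]$, both sums have independent bounded terms. Their means are $\tau m+O(1)$ and $(1-c)\pi m+O(1)$, and the event $|\mathcal S|=s$ has probability at least $1/(m+1)$. By Hoeffding's inequality, a uniform $s$-subset is atypical for a fixed $\Pi$ with probability $e^{-\Omega(\sqrt m)}$.

Consequently, the probability that some partition has at least $m^{3/4}$ atypical clients is at most
$$m^m\big(Ne^{-\Omega(\sqrt m)}\big)^{m^{3/4}}=o(1).$$

For a typical client, $\mathbf G$ fails to be injective on the span of the columns of $\mathbf B_\Pi$ outside her side information with probability at most $2^{-m^{3/4}}$. So with probability $1-o(1)$ it is injective for all typical clients. Such a client subtracts the messages she knows and recovers $\mathbf B_\Pi\mathbf b$. She then decodes her request if her block serves her.

Outside an event of probability $o(1)$, the set $\mathcal U$ thus consists of messages that are not light, at most $y$ other messages that $\Pi$ does not fit, and at most $m^{3/4}$ requests of atypical clients. Hence $\mathbb E|\mathcal U|=o(m)$ and $\bar T\le(\tau+o(1))m$.

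**Calculating the leakage.** Let $\mathcal E_i$ be the event that client $i$ is typical for $\Pi$ and is served by a block of $\Pi$.

Any set of $w$ messages has at most $wd+\sum_q|d_q-d|$ requesters, and $\mathbb E\sum_q|d_q-d|\le m\sqrt d=o(N)$. So the expected number of clients for whom $\mathcal E_i$ fails is $o(N)$. By symmetry, $\Pr[\mathcal E_i]=1-o(1)$.

Redraw $S_i$ from its prior law given $Q_i$, keeping $\Pi$ fixed. Then $\mathcal E_i$ has probability at most $\pi_m$. If we instead redraw $Q_i$ from its prior law given $S_i$, the bound on $V$ shows that $\mathcal E_i$ has probability at most $\pi+o(1)$. By (1),
$$\min\{I(S_i;\Pi\mid Q_i),\,I(Q_i;\Pi\mid S_i)\}\ge\log(1/\pi)-o(1).\tag{7}$$

Put $\iota_i=I(Z_i;\hat A\mid Z_{[i-1]})$. The pairs are independent, and they are exchangeable given $\hat A$. Since conditioning reduces entropy, $\iota_1\le\dots\le\iota_N$. The chain rule and (6) give
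$$(n-1)\iota_1+(N-n+1)\iota_n\le N(\log(1/\pi)+o(1)).$$
By (7), $\iota_1\ge\log(1/\pi)-o(1)$. Since $N-n\ge(1-\alpha/\alpha')N$, we conclude that $\iota_n\le\log(1/\pi)+o(1)$. By symmetry and data processing, $\mathsf L^{\rm col}\le\iota_n$.

Finally, let $W=(\hat A,Z_{[n-1]})$, so that $\iota_n=I(Z_n;W)$. By (7),
$$I(Q_n;W)=\iota_n-I(S_n;W\mid Q_n)=o(1),\qquad I(S_n;W)=\iota_n-I(Q_n;W\mid S_n)=o(1).$$
The last claim of the theorem follows, again by symmetry and data processing. ∎

## Appendix C

Suppose that $n/m\to\infty$ and that, along some sequence of values of $m$, there are schemes with
$$\bar T\le(\tau_\ell+o(1))m,\qquad\mathsf L\le L_\ell+o(1).$$
We show that $\mathsf L\to L_\ell$ and $n\le(\alpha_\ell+o(1))m\log m$. Parts i) and iii) of Theorem V.2 follow, because a failure of either would provide such a sequence and contradict one of these conclusions.

For a nonempty increasing family $\mathcal F$ and $p\in(0,1)$, put
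$$k(p)=\frac{\log\mu_p(\mathcal F)}{\log p},\qquad\beta(p)=\frac{p}{\mu_p(\mathcal F)}\frac{d\mu_p(\mathcal F)}{dp}-k(p).$$
We use two known facts.

**(F1)** [13, Theorem 1.6]. We have $\beta(p)\ge0$.

**(F2)** [13, Theorem 1.8]. Let $p$ lie in a fixed compact subinterval of $(0,1)$. If $\beta(p)=o(1)$, then there is a set $\mathcal B$ such that $\mu_p(\mathcal F\,\triangle\,\{\mathcal S:\mathcal S\supseteq\mathcal B\})=o(1)$. The estimate is uniform in $p$, in $\mathcal F$ and in the size of the ground set.

Differentiation and (F1) give
$$-k'(p)=\frac{\beta(p)}{p\ln(1/p)}\ge\beta(p)\ge0.\tag{8}$$
Also, the coupling at the end of Appendix A shows that
$$\sigma(\mathcal F)\,\Pr[\mathrm{Bin}(m-1,p)\ge s]\le\mu_p(\mathcal F).\tag{9}$$
The same inequality holds for other sizes of the ground set and of the subsets.

**Step 1: The leakage bound.** Let $d_q$ be the number of clients who request $q$. The request $Q$ of a random client satisfies $\Pr[Q=q\mid A]=\mathbb E[d_q/n\mid A]$. Let $U$ be uniform on $[m]$ and independent of $A$. The total variation distance between the laws of $(A,Q)$ and $(A,U)$ is then at most
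$$\sum_q\mathbb E\Big|\frac{d_q}n-\frac1m\Big|\le\sqrt{m/n}=o(1).\tag{10}$$

Put $p_0=c+m^{-1/3}$. When $\mathcal F_q\ne\emptyset$, let $K_q$ be the value of $k(p_0)$ for $\mathcal F_q$. Given $(A,Q)$, the set $S$ lies in $\mathcal F_Q$. By (2) and (9),
$$\mathsf L\ge I(S;A\mid Q)\ge\mathbb E\log\frac1{\sigma(\mathcal F_Q)}\ge\mathbb E[K_Q]\log\frac1{p_0}-o(1).\tag{11}$$
Thus $\mathbb EK_Q\le\ell-1+o(1)$.

The function $\varphi(x)=\int_c^1p^x\,dp$ is strictly convex and strictly decreasing, and $\varphi(\ell-1)=\tau_\ell$. By (8), $\mathbb E_pa_q\ge\mu_p(\mathcal F_q)\ge p^{K_q}$ for $p\ge p_0$. Lemma III.1, (10) and Jensen's inequality now give
$$\tau_\ell+o(1)\ge\mathbb E\int_{p_0}^1\mathbb E_pa_Q\,dp\ge\mathbb E\int_{p_0}^1p^{K_Q}\,dp\ge\varphi(\mathbb EK_Q)-o(1)\ge\tau_\ell-o(1).\tag{12}$$
Hence $\mathbb EK_Q\to\ell-1$, and (11) shows that $\mathsf L\to L_\ell$.

**Step 2: The structure of the decodable sets.** Every inequality in (12) is asymptotically tight. In particular, $\mathbb E\varphi(K_Q)\to\varphi(\ell-1)$.

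The gap between $\varphi$ and its tangent at $\ell-1$ is nonnegative, and it is bounded away from zero outside any neighborhood of $\ell-1$. Its mean at $K_Q$ tends to zero. So $K_Q\to\ell-1$ in probability.

We can therefore choose $\zeta=\zeta(m)\to0$ so that $Q$ is *regular* with probability $1-o(1)$. Here an index $q$ is regular for $A$ if $\mathcal F_q\ne\emptyset$ and
$$|K_q-(\ell-1)|\le\zeta,\qquad\int_{p_0}^1(\mathbb E_pa_q-p^{K_q})\,dp\le\zeta .\tag{13}$$
By (10), the expected number of irregular indices is $o(m)$. The estimates below for regular indices are uniform in $A$ and $q$.

Fix $c<c_1<c_2<c_3<1$. Let $q$ be regular, and let $k$ and $\beta$ refer to $\mathcal F_q$. By (8) and (13),
$$\int_{c_3}^1\big(p^{k(c_3)}-p^{K_q}\big)\,dp\le\zeta .$$
Since $0\le k(c_3)\le K_q$, this forces $k(c_3)=K_q-o(1)$. So $k(p)=\ell-1+o(1)$ throughout $[p_0,c_3]$.

By (8), some $p_*\in[c_2,c_3]$ has $\beta(p_*)=o(1)$. Fact (F2) provides a set $\mathcal B_q\subseteq[m]\setminus\{q\}$ such that the family $\mathcal C_q=\{\mathcal S:\mathcal S\supseteq\mathcal B_q\}$ satisfies
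$$\mu_{p_*}(\mathcal F_q\triangle\mathcal C_q)=o(1).$$
Comparing the two measures gives $|\mathcal B_q|=\ell-1$ for large $m$.

For each proper subset $\mathcal X$ of $\mathcal B_q$, it follows that $\mu_{p_*}(\mathcal F_q\mid\mathcal S\cap\mathcal B_q=\mathcal X)=o(1)$. The family $\mathcal F_q$ is increasing in the remaining coordinates. So the same estimate holds under $\mu_p$ for $p\in[c_1,c_2]$, and under $\sigma$ by (9). Therefore $\mathcal F_q\setminus\mathcal C_q$ has measure $o(1)$ under all these distributions.

For $p\in[c_1,c_2]$ we also have $\mu_p(\mathcal F_q)=\mu_p(\mathcal C_q)+o(1)$, so $\mu_p(\mathcal F_q\triangle\mathcal C_q)=o(1)$. Moreover $a_q\ge\mathbb 1_{\mathcal F_q}$, and (13) bounds the integral of $\mathbb E_p(a_q-\mathbb 1_{\mathcal F_q})$ by $\zeta$. We obtain
$$\sigma(\mathcal F_q\setminus\mathcal C_q)=o(1),\qquad\int_{c_1}^{c_2}\mathbb E_p\big|a_q-\mathbb 1_{\mathcal C_q}\big|\,dp=o(1).\tag{14}$$

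Consider the event that $Q$ is regular and $S\in\mathcal F_Q\setminus\mathcal C_Q$. By (14), it has probability $o(1)$ under the product of the marginals of $A$ and $Z$. Since $I(Z;A)$ is bounded, (1) shows that its true probability is also $o(1)$. Hence
$$\Pr[\,Q\text{ is regular and }\mathcal B_Q\subseteq S\,]=1-o(1).\tag{15}$$

**Step 3: Extracting a partition.** For a regular $q$, put $\bar{\mathcal B}_q=\mathcal B_q\cup\{q\}$. For a nonempty set $\mathcal X\subseteq[m]$, let $\partial_{\mathcal X}=\prod_{j\in\mathcal X}\partial_j$ and
$$w(\mathcal X)=-\int_{c_1}^{c_2}\mathbb E_p\,\partial_{\mathcal X}h\,dp .$$
The operators $\partial_j$ commute. So, for every $q\in\mathcal X$,
$$w(\mathcal X)=\int_{c_1}^{c_2}\mathbb E_p\,\partial_{\mathcal X\setminus\{q\}}a_q\,dp .$$

Any set function $\phi$ satisfies $|\mathbb E_p\partial_{\mathcal X}\phi|\le\min\{p,1-p\}^{-|\mathcal X|}\,\mathbb E_p|\phi|$. By (14), if $q\in\mathcal X$ is regular and $|\mathcal X|\le\ell$, then
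$$w(\mathcal X)=\begin{cases}\displaystyle\int_{c_1}^{c_2}p^{\ell-|\mathcal X|}\,dp+o(1),&\mathcal X\subseteq\bar{\mathcal B}_q,\\[2mm] o(1),&\text{otherwise.}\end{cases}\tag{16}$$
This has two consequences for large $m$.

First, suppose that $q$ and $j\in\mathcal B_q$ are both regular. Apply (16) to $\mathcal X=\bar{\mathcal B}_q$, once through $q$ and once through $j$. This gives $\bar{\mathcal B}_j=\bar{\mathcal B}_q$.

Second, every index $j$, regular or not, lies in $\mathcal B_q$ for only $O(1)$ regular indices $q$. Indeed, $a_j$ is increasing, so $w(\{j,q\})\ge0$ for all $q\ne j$, and
$$\sum_{q\ne j}w(\{j,q\})=\mathbb E_{c_2}a_j-\mathbb E_{c_1}a_j\le1 .$$
By (16), each regular $q$ with $j\in\mathcal B_q$ contributes at least a positive constant to this sum.

Let $\Pi=\Pi(A)$ be the collection of those sets $\bar{\mathcal B}_q$ that consist of regular indices only. By the first consequence, distinct members of $\Pi$ are disjoint. By the second, the number of indices they leave uncovered is at most a constant times the number of irregular indices. Its expectation is thus $o(m)$.

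By (10) and (15), with probability $1-o(1)$ the request $Q$ lies in a block of $\Pi$ whose other $\ell-1$ elements all belong to $S$.

**Step 4: Counting.** If $Z$ were independent of $\Pi$, this last event would have probability at most $c^{\ell-1}+o(1)$. By (1) and (2),
$$H(\Pi)\ge n\,I(Z;\Pi)\ge n(L_\ell-o(1)).$$

A collection of disjoint $\ell$-subsets of $[m]$ is specified by the set of their smallest elements, together with $\ell-1$ partners for each of these. So there are at most $2^m\,m^{(\ell-1)m/\ell}$ such collections, and
$$n\big((\ell-1)\lambda-o(1)\big)\le\frac{\ell-1}{\ell}\,m\log m+m .$$
Hence $n\le(\alpha_\ell+o(1))\,m\log m$. ∎
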